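# A SHORT PROOF OF THE BOCK–HLAVÁČEK–LOVÍŠEK THEOREM ON THE CONTROL OF VON KÁRMÁN PLATES BY LARGE LOADS

Claude

*Autonomous unpublished manuscript*

**Summary.** A von Kármán plate is controlled by its perpendicular load, taken from a bounded closed convex subset of $L^2$. The linear part of the state equation is assumed coercive, but the load need not be small, so the deflection is not assumed unique. For a weakly continuous state cost and a weakly lower semicontinuous control cost, both bounded below, Bock, Hlaváček and Lovíšek [1, Theorem 4.1] proved that minimizers of penalized worst-case costs accumulate weakly at solutions of a modified worst-case problem.

We prove their theorem by one open covering of a ball and one extraction of a subsequence. The inner maximization problems, on which the original proof rests, are never solved. The argument needs no lower bounds on the costs, and it shows that the penalized minimizers form a minimizing sequence for the unmodified problem. For continuously differentiable costs with convex control cost, the same covering gives the optimality conditions of [1] without the Ioffe–Tikhomirov principle or Fredholm theory. All the required properties of the state equation are proved here.

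*Key words:* optimal control, von Kármán equations, multiple states, penalization, Dini's argument.

*AMS Subject classification:* 49J20, 49J35, 49K20, 74K20.

## 1. THE STATE EQUATION

We adopt the setting of [1]. Our main aim is Theorem 4.1, whose proof uses Sections 1 and 2 and is independent of Section 3.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain; this covers the piecewise smooth domains of [1]. The deflection $y$ and the stress function $\Phi$ under a load $v\in L^2(\Omega)$ satisfy

$$\Delta^2y=[\Phi,y]+v,\qquad \Delta^2\Phi=-[y,y],$$

where $[a,b]=a_{11}b_{22}+a_{22}b_{11}-2a_{12}b_{12}$ and subscripts denote partial derivatives. The mixed boundary conditions of [1] enter the weak formulation through two data only:

- a closed subspace $V\subset H^2(\Omega)$ with a scalar product $((\cdot,\cdot))$ whose norm $\|\cdot\|$ is equivalent to that of $H^2(\Omega)$;
- a function $F\in H^2(\Omega)$ carrying the boundary values of $\Phi$.

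We allow any such data. The scalar product and norm of $L^2(\Omega)$ are written $(\cdot,\cdot)_0$ and $|\cdot|_0$, and $c_0$ is a constant with $|\varphi|_0\le c_0\|\varphi\|$ on $V$. The space $H_0^2(\Omega)$ carries the scalar product $((a,b))_0=\int_\Omega\Delta a\,\Delta b\,dx$ and the norm $\|\cdot\|_0$. For $a,b,w\in H^2(\Omega)$ put

$$B(a,b,w)=\int_\Omega\big\{(a_{12}b_2-a_{22}b_1)\,w_1+(a_{12}b_1-a_{11}b_2)\,w_2\big\}\,dx .$$

Hölder's inequality gives

$$|B(a,b,w)|\le c\,\|a\|_{H^2}\|b\|_W\|w\|_W,\qquad W=W^{1,4}(\Omega).\tag{1.1}$$

The imbedding $H^2(\Omega)\subset W$ is compact by the Rellich–Kondrachov theorem.

The Riesz theorem defines $Mv,\ Ly,\ C_1(\psi,y)\in V$ and $C_2(y,w)\in H_0^2(\Omega)$ by

$$\begin{aligned}
((Mv,\varphi))&=(v,\varphi)_0, & ((Ly,\varphi))&=B(F,y,\varphi),\\
((C_1(\psi,y),\varphi))&=B(\psi,y,\varphi), & ((C_2(y,w),\psi))_0&=B(y,w,\psi),
\end{aligned}$$

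where $y,w,\varphi\in V$ and $\psi\in H^2_0(\Omega)$. Set

$$C(y)=C_1(C_2(y,y),y),\qquad T(y,v)=Ly-C(y)+Mv .$$

In the weak formulation $\Phi=F-C_2(y,y)$, and the remaining equation for $y$ is

$$\mathscr F(y,v):=y-T(y,v)=0.\tag{1.2}$$

Its solutions $y\in V$ will be called the *states* of $v$. Throughout the paper we assume condition (1.19) of [1]:

$$((Ly,y))\le\gamma\|y\|^2\quad\text{for all }y\in V,\text{ with some }\gamma<1.\tag{1.3}$$

**Lemma 1.1.** *The operator $L$ is selfadjoint, $C_2$ is symmetric, and*

$$((C_1(\psi,y),\varphi))=((\psi,C_2(y,\varphi)))_0 .\tag{1.4}$$

*If $y_n\rightharpoonup y$ in $V$ and $v_n\rightharpoonup v$ in $L^2(\Omega)$, then $T(y_n,v_n)\to T(y,v)$ strongly in $V$.*

**Proof.** By its definition, $B$ is symmetric in the last two arguments, so $L$ is selfadjoint. Let $a,b,w\in C^\infty(\bar\Omega)$, one of them with compact support in $\Omega$. Integrate by parts to remove the derivatives from $w$. The third derivatives of $a$ cancel, and we obtain $B(a,b,w)=\int_\Omega[a,b]\,w\,dx$. For such functions $B$ is therefore symmetric in the first two arguments too. By density and (1.1),

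$$B(y,w,\psi)=B(\psi,y,w)\qquad (y,w\in V,\ \psi\in H_0^2(\Omega)).$$

This proves (1.4) and the symmetry of $C_2$. Together with (1.1) it gives

$$\|Ly\|\le c\|y\|_W,\qquad \|C_1(\psi,y)\|\le c\|\psi\|_0\|y\|_W,\qquad \|C_2(y,w)\|_0\le c\|y\|_W\|w\|_W .\tag{1.5}$$

Weak convergence in $V$ implies strong convergence in $W$. Hence $Ly_n\to Ly$, $C_2(y_n,y_n)\to C_2(y,y)$ and $C(y_n)\to C(y)$. Finally $Mv_n\to Mv$, since $M$ is the adjoint of the compact imbedding $V\subset L^2(\Omega)$. ∎

**Theorem 1.1.** *Under (1.3), every $v\in L^2(\Omega)$ has a state, and every state $y$ of $v$ satisfies*

$$\|y\|\le(1-\gamma)^{-1}c_0|v|_0.\tag{1.6}$$

**Proof.** Consider the energy

$$E(y)=\tfrac12\|y\|^2-\tfrac12((Ly,y))+\tfrac14\|C_2(y,y)\|_0^2-(v,y)_0 .$$

It is coercive by (1.3). It is weakly sequentially lower semicontinuous, since by (1.5) its last three terms are weakly sequentially continuous. So it has a minimizer. By Lemma 1.1 the gradient of $E$ is $\mathscr F(\cdot,v)$, and the minimizer is a state.

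For any state, multiply (1.2) by $y$. As $((C(y),y))=\|C_2(y,y)\|_0^2\ge0$, we get $(1-\gamma)\|y\|^2\le(v,y)_0\le c_0|v|_0\|y\|$. ∎

**Remark 1.1.** The facts in this section are known. In [1] solvability is quoted from [7], [8]. The energy argument is classical; see, for example, [3].

## 2. THE PROBLEM WITH THE STATE EQUATION AS A CONSTRAINT. A COVERING LEMMA

Let $U_{ad}\subset L^2(\Omega)$ be nonempty, closed and convex, with $|v|_0\le K$ on $U_{ad}$. Put

$$V_s=\{y\in V:\|y\|\le s\},\qquad r=(1-\gamma)^{-1}c_0K .$$

By (1.6), all states of admissible controls lie in $V_r$. The sets $V_s$ and $U_{ad}$ are bounded closed convex subsets of separable Hilbert spaces. They are thus compact and metrizable in the weak topology, and on them sequential and topological semicontinuity agree.

By Lemma 1.1, the residual

$$\rho(y,v)=\|\mathscr F(y,v)\|$$

is weakly lower semicontinuous on $V_s\times U_{ad}$, and weakly continuous in $v$ for fixed $y$. Consequently the set of all admissible couples,

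$$\mathscr K=\{(y,v)\in V_r\times U_{ad}:\rho(y,v)=0\},$$

is weakly compact. It is nonempty by Theorem 1.1.

Given $\mathscr J:V\to\mathbb R$ and $j:L^2(\Omega)\to\mathbb R$, we write $G(y,v)=\mathscr J(y)+j(v)$.

**Problem $P_1$.** Minimize $G$ over $\mathscr K$.

**Theorem 2.1** ([1, Theorem 2.1]). *Under (1.3), Problem $P_1$ is solvable whenever $\mathscr J$ and $j$ are weakly lower semicontinuous.*

**Proof.** A lower semicontinuous function attains its minimum on a nonempty compact set. ∎

All we shall need about penalties is the following form of the argument of Dini's theorem.

**Lemma 2.1.** *Let $f$ and $q\ge0$ be real lower semicontinuous functions on a compact space $X$. If $f>0$ wherever $q=0$, then $f+kq>0$ on $X$ for all sufficiently large real $k$.*

**Proof.** The open sets $\{f+kq>0\}$, $k>0$, increase with $k$ and cover $X$. So one of them equals $X$. ∎

## 3. OPTIMALITY CONDITIONS

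Let $R:V^*\to V$ be the Riesz map, and let $\|C_1\|$, $\|C_2\|$ be the norms of the bilinear maps $C_1:H_0^2(\Omega)\times V\to V$ and $C_2:V\times V\to H^2_0(\Omega)$. The cubic map $C$ has the derivative

$$C'(y)z=2C_1(C_2(y,z),y)+C_1(C_2(y,y),z).$$

The derivative of $T$ with respect to $y$ is $A(y)=L-C'(y)$. It is selfadjoint by Lemma 1.1, and (1.5) shows that

$$y_k\rightharpoonup y,\quad z_k\rightharpoonup z\quad\Longrightarrow\quad A(y_k)z_k\to A(y)z\ \text{ strongly in }V.\tag{3.1}$$

**Theorem 3.1** ([1, Theorem 3.2]). *Assume (1.3). Let $\mathscr J$ and $j$ be continuously Fréchet differentiable, let $j$ be convex, and let $(y_0,u)$ solve $P_1$. Then there are $\lambda_0\ge0$ and $z\in V$, not both zero, such that*

$$[I-L+C'(y_0)]\,z=-\lambda_0R\mathscr J'(y_0),\tag{3.2}$$

$$(\lambda_0j'(u)-z,\,v-u)_0\ge0\quad\text{for all }v\in U_{ad}.\tag{3.3}$$

*One can take $\lambda_0=1$ if*

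$$c_0^2\,\|C_1\|\,\|C_2\|\,|u|_0^2<(1-\gamma)^3.\tag{3.4}$$

Inequality (3.4) says that condition (3.15) of [1] holds with some $\alpha\in(0,1)$.

**Proof.** Here $\mathscr J$ need not be weakly lower semicontinuous, so we replace $G$ by

$$\tilde G(y,v)=\mathscr J(T(y,v))+j(v).$$

This functional equals $G$ on $\mathscr K$. It is weakly lower semicontinuous on $X=V_{r+1}\times U_{ad}$, by Lemma 1.1 and the convexity of $j$. For $k=1,2,\dots$ let $(y_k,u_k)$ minimize

$$\tilde G+\tfrac k2\rho^2+d\quad\text{over }X,\qquad d(y,v)=\tfrac12\|y-y_0\|^2+\tfrac12|v-u|_0^2 .$$

The minimum is at most the value at $(y_0,u)$, which is $G(y_0,u)$. For any $\delta>0$, Lemma 2.1 with $f=\tilde G-G(y_0,u)+\delta$ and $q=\rho^2/2$ gives $\tilde G+\frac k2\rho^2>G(y_0,u)-\delta$ on $X$ for large $k$. Then $d(y_k,u_k)<\delta$. Hence $y_k\to y_0$ and $u_k\to u$ strongly, and $\|y_k\|<r+1$ for large $k$.

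Put

$$g_k=R\mathscr J'(T(y_k,u_k)),\qquad p_k=k\mathscr F(y_k,u_k)-g_k,$$

so that $g_k\to R\mathscr J'(y_0)$. For large $k$, differentiation at the minimizer with respect to $y$ and to $v$ gives

$$p_k=A(y_k)p_k-g_k-(y_k-y_0),\tag{3.5}$$

$$(j'(u_k)-p_k+u_k-u,\,v-u_k)_0\ge0\quad\text{for all }v\in U_{ad}.\tag{3.6}$$

Multiply both relations by $\mu_k=(1+\|p_k\|)^{-1}$ and set $z_k=\mu_kp_k$. Along a subsequence, $\mu_k\to\lambda_0$ and $z_k\rightharpoonup z$. By (3.5) and (3.1), $z_k\to z$ strongly. Since $\mu_k+\|z_k\|=1$, we have $\lambda_0+\|z\|=1$, and the two relations become (3.2), (3.3) in the limit.

Suppose that $\lambda_0=0$, so that $\|z\|=1$. Multiplying (3.2) by $z$ and using (1.4), we find

$$0=1-((Lz,z))+2\|C_2(y_0,z)\|_0^2+((C_1(C_2(y_0,y_0),z),z))\ge1-\gamma-\|C_1\|\|C_2\|\|y_0\|^2 .$$

Under (3.4) the right-hand side is positive by (1.6). Thus (3.4) forces $\lambda_0>0$, and we may divide by $\lambda_0$. ∎

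**Remark 3.1.** If $U_{ad}$ is the ball $|v|_0\le K$ with $K>0$, then (3.3) means that $z-\lambda_0j'(u)=\lambda_1u$, where $\lambda_1\ge0$ and $\lambda_1(|u|_0-K)=0$. This gives [1, Theorem 3.3], with $j(u)$ in its formula (3.28) read as $j'(u)$.

**Remark 3.2.** Obtaining multipliers from a localized quadratic penalty is the method of McShane [10]. For infinite-dimensional penalty proofs see Colonius [4], and for equations with multiple states see Lions [9] and Vexler [11]. The substitution of $\mathscr J\circ T$ for $\mathscr J$ is what makes the method apply under exactly the hypotheses of [1].

## 4. THE PROBLEM WITH THE WORST-CASE COST

For $v\in U_{ad}$ and $\varepsilon>0$ define, as in [1],

$$J(v)=\sup_{\mathscr F(y,v)=0}G(y,v),\qquad J_\varepsilon(v)=\sup_{y\in V_r}\Big[G(y,v)-\frac1\varepsilon\,\rho(y,v)\Big],$$

and put $m=\inf_{U_{ad}}J$. Since all states of $v$ lie in $V_r$, we have $J\le J_\varepsilon$.

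**Problem $P_2$.** Minimize $J$ over $U_{ad}$.

**Problem $P_\varepsilon$.** Minimize $J_\varepsilon$ over $U_{ad}$.

**Problem $P_2'$.** Find $u\in U_{ad}$ having a state $z$ with $G(z,u)\le m$.

The last problem is (4.21)–(4.22) of [1]; the nonempty set $M_u$ required there is any nonempty set of such states $z$. The following theorem contains Theorem 4.1 and Lemma 4.2 of [1].

**Theorem 4.1.** *Assume (1.3). Let $\mathscr J$ be weakly continuous and $j$ weakly lower semicontinuous.*

(i) *Problem $P_2'$ and all the Problems $P_\varepsilon$ have solutions.*

(ii) *Let $\varepsilon_n\to0$, $\varepsilon_n>0$, and let $u_n$ solve $P_{\varepsilon_n}$. Then*

$$\lim_{n\to\infty}J(u_n)=\lim_{n\to\infty}J_{\varepsilon_n}(u_n)=m,\tag{4.1}$$

*and a subsequence of $\{u_n\}$ converges weakly in $L^2(\Omega)$ to a solution of $P'_2$.*

**Proof.** (i) The functionals $J$ and $J_\varepsilon$ are finite, because states exist and $\mathscr J$ is bounded on the weakly compact ball $V_r$. A solution $(y_0,u)$ of $P_1$ satisfies $G(y_0,u)\le J(v)$ for every $v\in U_{ad}$. So $m$ is finite and $u$ solves $P_2'$. The functional $J_\varepsilon$ is a supremum of weakly lower semicontinuous functions of $v$. It is therefore weakly lower semicontinuous, and attains its minimum on $U_{ad}$.

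(ii) Let $t>m$, and fix $v\in U_{ad}$ with $J(v)<t$. Apply Lemma 2.1 on $V_r$ with $f=t-G(\cdot,v)$ and $q=\rho(\cdot,v)$. It gives $J_\varepsilon(v)\le t$ for all small $\varepsilon$. Hence, for large $n$,

$$m\le J(u_n)\le J_{\varepsilon_n}(u_n)\le J_{\varepsilon_n}(v)\le t,\tag{4.2}$$

which proves (4.1).

Now choose any state $y_n$ of $u_n$. As $\mathscr K$ is weakly compact, a subsequence of $(y_n,u_n)$ converges weakly to some $(z,\bar u)\in\mathscr K$. Along it,

$$G(z,\bar u)\le\liminf G(y_n,u_n)\le\lim J(u_n)=m .$$

Thus $\bar u$ solves $P_2'$. ∎

**Remark 4.1.** The comparison of $u_n$ with a fixed control in (4.2) already occurs in [1, (4.29)]. The proof there first constructs maximizers of the inner penalized problem (Lemma 4.1) and uses them to solve $P_\varepsilon$ (Lemma 4.2). It then estimates their residuals and identifies their weak limit as a state ((4.30)–(4.32)). Subsequences are extracted five times. The proof above needs neither the maximizers nor their limit, and its only subsequence is the one asserted by the theorem. The solvability of $P_2'$ needs no penalization at all. Relation (4.1) is not stated in [1].

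**Remark 4.2.** The general ideas used here are old. Penalization of maximin problems goes back at least to Germeier [6] and Fedorov [5]. The couples occurring in $P_2'$ correspond to the lower Stackelberg equilibria of Loridan and Morgan in bilevel optimization. The passage from $P_1$ to $P_2'$ corresponds to the fact that optimistic equilibria are of this kind; see [2].

**Remark 4.3.** Along the subsequence in (ii) the states converge strongly, since $y_n=T(y_n,u_n)\to T(z,\bar u)=z$. As in [1], it is not asserted that $\bar u$ solves $P_2$ in general. It does so if $z$ is its only state, for then $J(\bar u)=G(z,\bar u)\le m$.

**Remark 4.4.** The proof uses only the nonnegativity of $\rho$, its zero set and the two continuity properties noted in Section 2. It therefore applies unchanged to the penalties $g(\mathscr F(y,v))$ of [1, Remark 4.2], where $g$ is continuous and weakly lower semicontinuous, $g(0)=0$, and $g>0$ elsewhere.

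## References

[1] *I. Bock, I. Hlaváček, J. Lovíšek:* On the optimal control problem governed by the equations of von Kármán. III. The case of an arbitrary large perpendicular load. Aplikace mat. 32 (1987), 315–331.

[2] *F. Caruso, M. C. Ceparano, J. Morgan:* Lower Stackelberg equilibria: from bilevel optimization to Stackelberg games. CSEF Working Paper 715, Naples 2024.

[3] *P. G. Ciarlet, P. Rabier:* Les équations de von Kármán. Lecture Notes in Math. 826. Berlin, Springer 1980.

[4] *F. Colonius:* A penalty function proof of a Lagrange multiplier theorem with application to linear delay systems. Appl. Math. Optim. 7 (1981), 309–334.

[5] *V. V. Fedorov:* The method of penalty functions in the problem of the determination of maximin. USSR Comput. Math. Math. Phys. 12 (1972), No. 2, 47–64.

[6] *Yu. B. Germeier:* Approximate reduction of the problem of determining a maximin to the problem of determining a maximum by means of penalty functions. USSR Comput. Math. Math. Phys. 9 (1969), No. 3, 325–328.

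[7] *I. Hlaváček, J. Naumann:* Inhomogeneous boundary value problems for the von Kármán equations. I. Aplikace mat. 19 (1974), 253–269.

[8] *O. John, J. Nečas:* On the solvability of von Kármán equations. Aplikace mat. 20 (1975), 48–62.

[9] *J.-L. Lions:* Contrôle des systèmes distribués singuliers. Paris, Gauthier-Villars 1983.

[10] *E. J. McShane:* The Lagrange multiplier rule. Amer. Math. Monthly 80 (1973), 922–925.

[11] *B. Vexler:* Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. arXiv:2611.36641 (2026).
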